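# Exact Conditions for Communication-aware Safe Control of Linear Multi-Agent Systems with One Coupling Input per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider dynamically decoupled discrete-time linear agents that must respect local and relative-state constraints using $k$-hop estimates. Liu et al. recently gave a sufficient linear matrix inequality (LMI) condition for a robust safety invariant (RSI) set. We give a necessary and sufficient condition, for any set defined by convex constraints on agents and pairs and for any prescribed observation errors. It assumes that each agent acts on the pair constraints through one scalar. This covers single-input agents, and multi-input agents whose relative constraints share one direction. Under this assumption, with constraints between neighbors, exact $k$-hop observation matches centralized control on every graph up to a margin of $1/(2k+1)$ of the input authority. The constant is optimal, and with two inputs per agent the required range can grow logarithmically with the network. For a common direction, exact data and no disturbances, we derive two-agent LMIs that accept all ellipsoids accepted by the earlier program. In that setting we also find the maximal invariant set for a class of identical second-order agents.

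## I. INTRODUCTION

Robot teams and vehicle formations must keep their relative states within limits, although each member sees only part of the network. A designer therefore needs to know which safe sets can be enforced with the available information, and how much is lost relative to a central controller.

Observers that reconstruct states up to $k$ hops away were developed in [2], and prescribed error bounds are now available even on switching graphs [3]. Invariant-set methods [4] have been adapted to networks through separable sets [5], structured linear policies [6] and system level synthesis [7]. These methods search within a chosen class of sets and controllers. Local controllers are known to be nearly optimal for unconstrained quadratic costs on graphs of moderate growth [8], [9]. Hard constraints are less forgiving: max-min linear programs have local approximation schemes under a growth condition, but not on general graphs [10].

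The closest work is that of Liu, Yan, Tian, Yu and Zhong [1]. Their main result, Theorem 6, states that feasibility of an LMI problem, called OP, makes an intersection of local ellipsoids and relative-state slabs invariant under observer-based feedback. The condition is only sufficient. It enlarges the ellipsoids by $\sqrt{m_i+1}$, where $m_i$ counts the other agents within $k$ hops of agent $i$. It treats each partner's whole input as a disturbance. It also presumes a bound on the closed-loop input variation that OP does not enforce.

This paper gives an exact answer when each agent has one coupling input (Assumption 2), as in the case study of [1]. The contributions are the following.

1. We prove that a safe controller exists if and only if every chain of compatible observations admits safe inputs (Theorem 1). Under Assumption 2, every design certified in [1] passes this test. No bound on input variation is needed.
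2. We show that $n$ rounds of messages between constrained agents match any centralized controller up to the margin $1/(2n+1)$, on every graph, and we account for estimation errors (Theorem 2). The constant is optimal, and Assumption 2 cannot be dropped (Theorem 3).
3. For a common constraint direction, exact data and no disturbances, we reduce invariance to two-agent tests and obtain an LMI relaxation of OP (Theorem 4). For a class of identical second-order agents we obtain the maximal invariant set (Theorem 5).

Several ingredients are classical. The interval recursion below is arc consistency [11]. Inequalities in two variables were analyzed through paths and loops in [12], and by averaging lower and upper solutions in [13]. The theory of [12] was applied to connectivity of double integrators in [14]. Graphs of local views come from [15]. Theorems 4 and 5 use McShane's extension formula [16], and Theorem 5 uses an envelope argument in the spirit of [17]. To our knowledge, the exact invariance conditions and the optimal graph-independent margin are new. Our controllers are nonlinear, and we do not claim that the general chain test can be decided efficiently.

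## II. PRELIMINARIES AND PROBLEM FORMULATION

We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. A successor state is written $x^+$.

### A. Graph-Theoretic Preliminaries

The $N\ge2$ agents form the vertex set $\mathcal V$ of a connected undirected communication graph, with hop distance $\operatorname{dist}$. The set $\mathcal P$ contains the unordered pairs that share a constraint, and $(\mathcal V,\mathcal P)$ is the *constraint graph*. Let $h$ be the largest value of $\operatorname{dist}(i,p)$ over $\mathcal P$. In [1], $h\le k$. Pairs whose constraints are redundant may be omitted from $\mathcal P$.

### B. Interconnected Multi-Agent System

Agent $i$ has state $x_i\in\mathbb R^{n_x}$, input $u_i\in\mathcal U_i:=\{u\in\mathbb R^{n_u}:\|u\|_\infty\le u^i_{\max}\}$ with $u^i_{\max}>0$, and dynamics

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+e_i(t),\qquad \|e_i(t)\|\le\varepsilon_i. \tag{1}$$

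Here $e_i$ is an external disturbance, so the plant of [1] is the case $\varepsilon_i=0$. The safe set $\mathcal X$ is given by $C_ix_i\le\mathbf 1$ and

$$|d_i(x_i-x_p)|\le b^i_p\qquad\text{for both orderings of each }\{i,p\}\in\mathcal P, \tag{2}$$

where $d_i$ is a row vector and $b_p^i\in(0,\infty]$.

**Definition 1.** A *pairwise set* has the form

$$\mathcal S=\{x:\ x_i\in\mathcal S_i\ \ \forall i\in\mathcal V,\quad (x_i,x_p)\in\mathcal S_{ip}\ \ \forall\{i,p\}\in\mathcal P\}\subseteq\mathcal X,$$

where all $\mathcal S_i$ and $\mathcal S_{ip}$ are closed and convex, and $\mathcal S_{pi}$ is $\mathcal S_{ip}$ with its arguments exchanged. It is *ellipsoidal* if $\mathcal S_i=\{x_i:x_i^\top L_i^{-1}x_i\le1\}$ with $L_i\succ0$ and $\mathcal S_{ip}$ is given by (2).

The sets synthesized in [1] are ellipsoidal. General pairwise sets can also restrict relative velocities, for example.

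### C. Observer System

**Assumption 1.** At time $t$, agent $i$ holds a vector $\hat\chi_i(t)\in\mathcal O_i(x(t))$. The sets $\mathcal O_i(x)$ are known and nonempty, and each of their elements has $x_i$ as its first block.

The observation is *$(k,\delta)$-accurate* if every element of $\mathcal O_i(x)$ contains an estimate of $x_j$ with error at most $\delta$ whenever $\operatorname{dist}(i,j)\le k$. *Exact $k$-hop observation* means that $\hat\chi_i$ consists of precisely these states, without error.

### D. Control System

A controller is any family of maps

$$u_i=\kappa_i(\hat\chi_i),\qquad i\in\mathcal V. \tag{3}$$

Our structural restriction is the following.

**Assumption 2 (one coupling input).** For each $i$ there is a nonzero row $g_i$ such that every $\mathcal S_{ip}$ is unchanged when $x_i$ is translated by $B_iu$ with $g_iu=0$.

If $n_u=1$, this holds for every pairwise set. For ellipsoidal sets with $d_i=d$ for all $i$, it holds for any $n_u$: take $g_i=dB_i$, or any nonzero row if $dB_i=0$.

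Scale $g_i$ so that its maximum over $\mathcal U_i$ is $1$. Choose $v_i\in\mathcal U_i$ with $g_iv_i=1$, and put $\beta_i:=B_iv_i$. For a *margin* $\mu\ge0$, define

$$\begin{aligned}
\mathcal T_i&:=\{z:\ z+e\in\mathcal S_i\ \text{ for all }\|e\|\le\varepsilon_i\},\\
\mathcal T^\mu_{ip}&:=\{(z,z'):\ (z+e+s\beta_i,\ z'+e'+s'\beta_p)\in\mathcal S_{ip}\\
&\hspace{5.5em}\text{for all }\|e\|\le\varepsilon_i,\ \|e'\|\le\varepsilon_p,\ |s|,|s'|\le\mu\}.
\end{aligned}$$

These sets are closed and convex. For an ellipsoidal set, the margin lowers $b^i_p$ by

$$\mu\big(u^i_{\max}\|d_iB_i\|_1+u^p_{\max}\|d_iB_p\|_1\big). \tag{4}$$

### E. Problem Formulation

**Definition 2.** The set $\mathcal S$ is an *RSI set* for the controller (3) if $u_i\in\mathcal U_i$ for all $i$ and $x^+\in\mathcal S$, for every $x\in\mathcal S$, every choice of $\hat\chi_i\in\mathcal O_i(x)$ and every disturbance.

It is *centrally RSI with margin $\mu$* if every $x\in\mathcal S$ admits inputs $u_i\in\mathcal U_i$ such that the points $z_i=A_ix_i+B_iu_i$ satisfy $z_i\in\mathcal T_i$ on $\mathcal V$ and $(z_i,z_p)\in\mathcal T_{ip}^\mu$ on $\mathcal P$.

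When no margin is mentioned it is zero, and the second notion is ordinary robust controlled invariance. A closed-loop trajectory that starts in an RSI set satisfies all constraints forever.

**Problem 1.** Given a pairwise set $\mathcal S$ and the observation sets, determine whether some controller (3) makes $\mathcal S$ an RSI set, and construct one. When $\mathcal S$ is free, choose it as large as possible.

## III. DISTRIBUTED $k$-HOP OBSERVATION AND INTERVAL PROPAGATION

This section supplies an observer that meets Assumption 1, and then develops the tool behind our controllers.

### A. Relay Observer and Error Bound

In [1], neighbors exchange states and estimates at each step, and an agent two hops from $j$ receives $(x_j(t),u_j(t))$ through a common neighbor. With the same messages, let agent $i$ estimate $x_j$ by

$$\hat x^i_j(t+1)=\begin{cases}A_jx_j(t)+B_ju_j(t),&\operatorname{dist}(i,j)=2,\\ A_j\hat x^{i'}_j(t),&3\le\operatorname{dist}(i,j)\le k,\end{cases} \tag{5}$$

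where $i'$ is a neighbor of $i$ that is closer to $j$.

**Lemma 1.** Suppose that all initial errors are at most $\delta_0$ and that all inputs before time $t$ are admissible. Then $\|x_j(t)-\hat x_j^i(t)\|\le\delta_{j,\operatorname{dist}(i,j)}$, where $\delta_{j,2}:=\max\{\delta_0,\varepsilon_j\}$ and, for $r\ge3$,

$$\delta_{j,r}:=\max\Big\{\delta_0,\ \|A_j\|\delta_{j,r-1}+\max_{u\in\mathcal U_j}\|B_ju\|+\varepsilon_j\Big\}.$$

All proofs are in the Appendix. An RSI controller for these error bounds produces admissible inputs, so induction on $t$ gives safety and the error bounds together. Any other observer with known error sets may be used instead.

### B. Observer Information Structure

An agent must choose an input that suits whatever its partners may be seeing, and they must do the same for their partners. The next definition records this dependence.

**Definition 3.** A *view* is a pair $w=(i,o)$ with $o\in\mathcal O_i(x)$ for some $x\in\mathcal S$. Its *state* is the first block of $o$. Views $(i,o)$ and $(p,o')$ are *linked* if $\{i,p\}\in\mathcal P$ and some $x\in\mathcal S$ has both $o\in\mathcal O_i(x)$ and $o'\in\mathcal O_p(x)$.

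A *chain* with $m\ge0$ links is a sequence $w_0,\dots,w_m$ of consecutively linked views. Let $i_a$ and $\xi_a$ be the agent and the state of $w_a$. The chain is *solvable with margin $\mu$* if there are inputs $u^a\in\mathcal U_{i_a}$ such that the points $z_a=A_{i_a}\xi_a+B_{i_a}u^a$ satisfy

$$z_a\in\mathcal T_{i_a}\quad(0\le a\le m),\qquad (z_{a-1},z_a)\in\mathcal T^\mu_{i_{a-1}i_a}\quad(1\le a\le m).$$

Every position has its own input, even if a view is repeated. Solving a chain is thus a one-step convex problem, with full information, on a line of agents.

### C. Interval Propagation

Fix $\mu$. For linked views $w=(i,o)$ and $w'=(p,o')$ with states $\xi$ and $\xi'$, put

$$R^\mu_{ww'}:=\{(s,s'):\ (A_i\xi+s\beta_i,\ A_p\xi'+s'\beta_p)\in\mathcal T^\mu_{ip}\}.$$

Define nested compact subintervals of $[-1,1]$ by

$$\begin{aligned}
J^0_w&:=\{g_iu:\ u\in\mathcal U_i,\ A_i\xi+B_iu\in\mathcal T_i\},\\
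J^{r+1}_w&:=\{s\in J^r_w:\ \text{each }w'\text{ linked to }w\text{ has }s'\in J^r_{w'}\text{ with }(s,s')\in R^\mu_{ww'}\}.
\end{aligned} \tag{6}$$

When these intervals are nonempty, let $c_w^r$ be the midpoint of $J_w^r$, and set

$$s^n_w:=\frac{c^0_w+2c^1_w+\dots+2c^n_w}{2n+1}\in J_w^0. \tag{7}$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $n\in\mathbb N$. If every chain with at most $2n+1$ links is solvable with margin $\mu$, then every $J^n_w$ is nonempty, and all linked views satisfy

$$(s^n_w,s^n_{w'})\in R^\mu_{ww'}+\tfrac1{2n+1}[-1,1]^2. \tag{8}$$

The same is true if the chains and the recursion (6) are restricted to any subset of the views.

The recursion need not have converged after $n$ steps. The weights in (7) make its residuals telescope, so (8) does not depend on the graph.

## IV. COMMUNICATION-AWARE SAFE CONTROLLER DESIGN

We say that agent $i$ *applies* a number $s\in J_w^0$ in view $w$ if it uses an input $u\in\mathcal U_i$ with $g_iu=s$ and $A_ix_i+B_iu\in\mathcal T_i$.

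### A. Exact RSI Condition

The following is the main result.

**Theorem 1.** Let $\mathcal S$ be a pairwise set, and let Assumptions 1 and 2 hold.

**a)** Some controller (3) makes $\mathcal S$ an RSI set if and only if every chain is solvable with margin $0$. In that case it suffices to apply the midpoint of $\bigcap_rJ^r_w$, computed with $\mu=0$.

**b)** Let $n\in\mathbb N$ and $\mu=1/(2n+1)$. If every chain with at most $2n+1$ links is solvable with margin $\mu$, then applying $s^n_w$ makes $\mathcal S$ an RSI set.

Chains of bounded length thus give a necessary test at margin $0$ and a sufficient test at margin $1/(2n+1)$.

**Remark 1.** Under the hypotheses of [1, Theorem 6], its proof shows that the linear feedback obtained from OP satisfies Definition 2 for the observer-error radii used in OP. Under Assumption 2, the test in a) therefore accepts the same set with the same radii. Section V shows that it accepts strictly more.

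**Remark 2.** Controller memory cannot help if it is initialized independently of the state and every observation in $\mathcal O_i(x)$ may occur at $t=0$. The first step of such a controller is itself of the form (3).

### B. Required Observation Range

We next compare distributed control with an unrestricted central controller.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $n\in\mathbb N$, and put $\mu=1/(2n+1)$.

**a)** Let the observation be $(k,\delta)$-accurate with $k\ge nh$. Suppose that $\mathcal S$ is centrally RSI with margin $\mu$ when each $\varepsilon_i$ is replaced by $\varepsilon_i+2n\delta\|A_i\|$. Then some controller (3) makes $\mathcal S$ an RSI set.

**b)** If $\mathcal S$ is centrally RSI with margin $\mu$, it can be kept invariant, with admissible inputs, by $n$ rounds of messages on the constraint graph per sampling interval. Each message is an interval, and the first one also carries the sender's exact state.

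**c)** Suppose that all agents have the same data $A_i,B_i,\mathcal U_i,\varepsilon_i,\mathcal S_i,g_i,v_i$. Suppose that all $\mathcal S_{ip}$ equal one set that is symmetric in its two arguments and contains every $(z,z)$. If some two agents are at distance $2n+1$ in the constraint graph and $\mathcal S$ is centrally RSI with margin $\mu$, then a controller $u_i=\kappa_i(x_i)$ with no communication makes $\mathcal S$ an RSI set.

In the setting of [1] one can always take $n=1$, which gives (4) with $\mu=1/3$. The margins involve neither $N$ nor $m_i$. Part b) uses up to $nh$ successive transmissions per interval. With only the messages of [1], one uses part a) and Lemma 1.

Neither the constant nor Assumption 2 can be relaxed in general.

**Theorem 3.** In both statements below, $h=1$ and the set $\mathcal S$ is ellipsoidal.

**a)** For every $k\in\mathbb N$ and $0<\mu<1/(2k+1)$, there is a path of single-input agents and a set $\mathcal S$ that is centrally RSI with margin $\mu$, but is an RSI set for no controller with exact $k$-hop observation.

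**b)** There are a constant $c>0$ and arbitrarily large networks of degree at most three, with $n_x=5$, $n_u=2$ and agents from a fixed finite list, that have the following property. The set $\mathcal S$ is centrally RSI for $\varepsilon_i=1/16$. Yet for $k\le c\log N$, no controller with exact $k$-hop observation makes it an RSI set, even without disturbances.

### C. Synthesis of the RSI Set

In this subsection $d_i=d$ and $\varepsilon_i=0$ for all $i$, and the controllers use exact current data. Give each pair in $\mathcal P$ the length $\min\{b^i_p,b^p_i\}$. Let $\ell_{ip}$ be the resulting shortest-path distance, which we assume finite.

For an ellipsoidal set, put $r_i:=(dL_id^\top)^{1/2}$. Let $[\underline y_i,\overline y_i]$ be the set of values $dx_i^+$ that agent $i$ can reach from $x_i$ with $u_i\in\mathcal U_i$ and $x_i^+\in\mathcal S_i$. Consider the controller that selects such an input with

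$$dx_i^+=\max\Big\{0,\max_{p\in\mathcal V}(\underline y_p-\ell_{ip})\Big\}+\min\Big\{0,\min_{p\in\mathcal V}(\overline y_p+\ell_{ip})\Big\}. \tag{9}$$

The ellipsoids are chosen by the following program.

**Definition 4.** For each pair of agents $i<p$, separately, fix parameters $\nu,\theta_i,\theta_p\in[0,1]$ and introduce a variable $F\in\mathbb R^{2n_u\times2n_x}$. Put

$$\bar L=\operatorname{blkdiag}(L_i,L_p),\qquad \bar L(\theta)=\operatorname{blkdiag}(\theta L_i,(1-\theta)L_p),$$

$$\begin{bmatrix}Z_i\\Z_p\end{bmatrix}=\operatorname{blkdiag}(A_i,A_p)\bar L+\operatorname{blkdiag}(B_i,B_p)F,\qquad z=d(Z_i-Z_p)-\nu[\,d\ \ {-d}\,]\bar L.$$

Problem $\mathrm{OP}_2$ maximizes $\sum_i\log\det L_i$ over $L_i\succ0$. It requires $cL_ic^\top\le1$ for every row $c$ of $C_i$ and, for every pair,

$$\begin{bmatrix}L_j&Z_j\\Z_j^\top&\bar L(\theta_j)\end{bmatrix}\succeq0,\quad
\begin{bmatrix}(u^j_{\max})^2&f\\f^\top&\bar L(\theta_j)\end{bmatrix}\succeq0,\quad
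\begin{bmatrix}(1-\nu)^2\ell_{ip}^2&z\\z^\top&\bar L(\frac12)\end{bmatrix}\succeq0. \tag{10}$$

Here $j\in\{i,p\}$, and $f$ runs over the rows of $F$ that belong to agent $j$.

**Theorem 4.** Let $\mathcal S$ be ellipsoidal, with $d_i=d$ and $\varepsilon_i=0$.

**a)** $\mathcal S$ is centrally RSI if and only if, for all $i\ne p$, every $(x_i,x_p)$ in the projection of $\mathcal S$ admits admissible inputs with

$$x_i^+\in\mathcal S_i,\qquad x_p^+\in\mathcal S_p,\qquad |d(x_i^+-x_p^+)|\le\ell_{ip}. \tag{11}$$

In that case (9) keeps $\mathcal S$ invariant, and agent $i$ needs data only from agents $p$ with $\ell_{ip}<r_p$.

**b)** Every feasible point of $\mathrm{OP}_2$ defines a set $\mathcal S\subseteq\mathcal X$ that satisfies a).

**c)** Matrices $L_i$ that are feasible for OP, with the positive relative-safety margins required in [1, Theorem 6], are feasible for $\mathrm{OP}_2$ with all $\nu=0$ and all $\theta_j=1/2$.

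Different pairs may certify (11) with conflicting gains, since (9) reconciles them without loss. For the following agents, the restriction to ellipsoids can be removed as well.

**Theorem 5.** Let each agent have state $x_i(t)=(y_i(t),y_i(t+1))$ and dynamics

$$y_i(t+2)=(\lambda_1+\lambda_2)y_i(t+1)-\lambda_1\lambda_2y_i(t)+u_i(t),\qquad |u_i|\le\bar u,$$

where $0\le\lambda_2\le1\le\lambda_1$. Let $\mathcal X$ be given by $|y_i|\le r_i$, for arbitrary $r_i>0$, and by (2) with $d=(1,0)$. Let $y_i^\pm(t)$ be the output from $x_i$ under the constant input $\pm\bar u$, and put

$$\underline y_i(t)=\max\{y_i^-(t),-r_i\},\qquad \overline y_i(t)=\min\{y_i^+(t),r_i\}.$$

Then the maximal controlled invariant subset of $\mathcal X$ is

$$\{x:\ \underline y_p(t)-\overline y_i(t)\le\ell_{ip}\ \text{ for all }i,p\in\mathcal V,\ t\in\mathbb N\}. \tag{12}$$

It is invariant under a static controller in which agent $i$ uses only the exact states of agents $p$ with $\ell_{ip}<r_i+r_p$.

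## V. CASE STUDIES

Both examples are solved analytically.

*Leader and followers.* Take a path $0,1,\dots,N-1$ with $N\ge k+2$. The states are $(y_j,a_j)$, and each $\mathcal S_j$ is the unit disc. The leader obeys $(y_0,a_0)^+=(a_0,0)$. The followers obey $(y_j,a_j)^+=(u_j,0)$ with $|u_j|\le1$. Neighbors must satisfy $|y_j-y_{j+1}|\le b$.

The theorem of [1] requires $b^i_p>u^p_{\max}\|d_iB_p\|_1$, which here means $b>1$ for every $k$. The law (9) is

$$u_j=\operatorname{sign}(a_0)\max\{|a_0|-jb,\,0\}.$$

It is safe, and it uses only $k$ hops when $b\ge1/(k+1)$. This threshold is exact. Agent $k+1$ cannot distinguish $a_0=1$ from $a_0=-1$, and its next output must be within $(k+1)b$ of both. For $k=2$, the observer (5) is exact if it is initialized exactly. With the messages of [1], the admissible range therefore grows from $b>1$ to $b\ge1/3$.

*Double integrators.* Take $\lambda_1=\lambda_2=1$, $r_i=r$ and $b_p^i=b$, and write $\omega_i=y_i(1)-y_i(0)$. On any connected constraint graph, (12) becomes

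$$|y_i+t\omega_i|\le r+\tfrac12\bar u\,t(t-1),\qquad |y_i-y_p+t(\omega_i-\omega_p)|\le\ell_{ip}+\bar u\,t(t-1)$$

for all $i,p$ and $t\in\mathbb N$. This set contains every safe configuration at rest. In contrast, since $dB_i=0$, the relative-state LMI of [1] forces $|y_i+\omega_i|\le b/\sqrt{m_i+1}$, however large $r$ is.

## VI. CONCLUSION

With one coupling input per agent, chains of views decide exactly whether a pairwise convex set can be made invariant under given observation errors. For constraints between neighbors, the worst-case margin needed by exact $k$-hop control is $1/(2k+1)$. With two coupling inputs, no range independent of the network suffices. An exact condition for that case, and efficient chain tests for unequal directions, remain open.

## APPENDIX

***Proof of Lemma 1.*** At distance two, the error at time $t+1$ is $e_j(t)$. At a larger distance it is $A_j(x_j(t)-\hat x^{i'}_j(t))+B_ju_j(t)+e_j(t)$. The bounds follow by induction on $t$. ∎

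***Proof of Lemma 2.*** We have $B_iu-(g_iu)\beta_i=B_i(u-v_ig_iu)$ and $g_i(u-v_ig_iu)=0$. The sets $\mathcal T^\mu_{ip}$ inherit the translation invariance of Assumption 2. Hence

$$(A_i\xi+B_iu,\ A_p\xi'+B_pu')\in\mathcal T^\mu_{ip}\iff(g_iu,g_pu')\in R^\mu_{ww'}. \tag{13}$$

So a chain is solvable exactly when there are $s_a\in J^0_{w_a}$ with $(s_{a-1},s_a)\in R^\mu_{w_{a-1}w_a}$ for all $a\ge1$. For a chain $\gamma$ starting at $w$, let $J(\gamma)$ be the set of first entries $s_0$ of such sequences. It is a compact interval. Let $K^r_w$ be the intersection of the $J(\gamma)$ over chains from $w$ with at most $r$ links.

Let $r\le n$. Two such chains, joined at $w$, form a chain with at most $2n$ links, so their intervals meet. By Helly's theorem on the line, $K_w^r$ is nonempty and the following holds.

(H) A closed interval that meets all these $J(\gamma)$ also meets $K_w^r$.

We claim that $K^r_w=J^r_w$ for $r\le n$. This is clear for $r=0$, so assume it for some $r<n$. A point $s$ lies in $K_w^{r+1}$ exactly when $s\in K^r_w$ and, for each $w'$ linked to $w$, the closed interval $\{s':(s,s')\in R^\mu_{ww'}\}$ meets $J(\gamma')$ for every chain $\gamma'$ from $w'$ with at most $r$ links. By (H), this says that the interval meets $K^r_{w'}=J^r_{w'}$. That is the recursion (6), and the claim follows.

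Fix linked views $w,w'$ and write $R=R^\mu_{ww'}$. Chains $\gamma$ from $w$ and $\gamma'$ from $w'$ with at most $n$ links combine into a chain with at most $2n+1$ links. Hence $R$ meets $J(\gamma)\times J(\gamma')$. By (H) at $w$, it meets $J_w^n\times J(\gamma')$ for every $\gamma'$. By (H) at $w'$, it meets $J^n_w\times J^n_{w'}$.

Take $(\alpha,\alpha')\in\mathbb R^2$, and let $\sigma$ be the supremum of $\alpha s+\alpha's'$ over $R$. Let $\rho^r_w$ be half the length of $J_w^r$. For $r<n$, the endpoint of $J_w^{r+1}$ that maximizes $\alpha s$ has a partner in $J^r_{w'}$ by (6). The same holds with $w$ and $w'$ exchanged. Therefore

$$\begin{aligned}
\alpha c_w^{r+1}+|\alpha|\rho_w^{r+1}+\alpha'c^r_{w'}-|\alpha'|\rho^r_{w'}&\le\sigma,\\
\alpha c_w^{r}-|\alpha|\rho_w^{r}+\alpha'c^{r+1}_{w'}+|\alpha'|\rho^{r+1}_{w'}&\le\sigma.
\end{aligned}$$

Since $R$ meets $J^n_w\times J^n_{w'}$, we also have

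$$\alpha c_w^{n}-|\alpha|\rho_w^{n}+\alpha'c^{n}_{w'}-|\alpha'|\rho^{n}_{w'}\le\sigma.$$

Add these $2n+1$ inequalities. The half-lengths telescope to $-|\alpha|\rho^0_w-|\alpha'|\rho^0_{w'}$, and $\rho_w^0,\rho^0_{w'}\le1$. Thus

$$\alpha s^n_w+\alpha's^n_{w'}\le\sigma+\frac{|\alpha|+|\alpha'|}{2n+1}.$$

The right side is the support function of the closed convex set in (8), which proves (8). The argument applies unchanged to a subset of the views. ∎

***Proof of Theorem 1.*** Suppose that $\kappa$ makes $\mathcal S$ an RSI set. In a chain, give each view $(i,o)$ the input $\kappa_i(o)$. Every view, and every linked pair of views, occurs at some $x\in\mathcal S$. Definition 2 then shows that these inputs solve the chain with margin $0$.

For the converse, suppose that numbers $s_w\in J_w^0$ satisfy $(s_w,s_{w'})\in R^0_{ww'}$ on every link, and let the agents apply them. At $x\in\mathcal S$, the actual views of any pair in $\mathcal P$ are linked. The inputs are admissible, and by (13) the undisturbed successors lie in all $\mathcal T_i$ and $\mathcal T^0_{ip}$. Hence $\mathcal S$ is an RSI set.

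In b), the numbers $s_w^n$ have this property by Lemma 2, because $R^\mu_{ww'}+\mu[-1,1]^2\subseteq R^0_{ww'}$.

In a), Lemma 2 applies with $\mu=0$ for every $n$. The midpoints $c^r_w$ converge to the midpoint of $\bigcap_rJ^r_w$, and so do their averages $s_w^n$. Since $R^0_{ww'}$ is closed, letting $n\to\infty$ in (8) gives the property. ∎

***Proof of Theorem 2.*** **a)** Take a chain $w_0,\dots,w_m$ with $m\le2n+1$. If $m=0$, the central input at any state that produces $w_0$ solves it. Otherwise, let $x^a\in\mathcal S$ be a state that links $w_{a-1}$ and $w_a$, and put $q=\lceil m/2\rceil$.

Fix a position $a$, with agent $j=i_a$. Suppose $a\ge q$, so that $\xi_a=x_j^a$ and $a-q\le n$. For $q\le r<a$, both $x^r$ and $x^{r+1}$ can produce $w_r$, and $\operatorname{dist}(i_r,j)\le nh\le k$. Hence $\|x_j^r-x_j^{r+1}\|\le2\delta$. If $a<q$, then $\xi_a=x_j^{a+1}$, and the same estimate holds for the at most $n$ indices $a<r<q$. In both cases

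$$\|\xi_a-x^q_j\|\le2n\delta.$$

Give each position the central input of its agent at the state $x^q$. Its successor differs from the central one by at most $2n\delta\|A_j\|$, which the enlarged disturbance radius absorbs. The chain is therefore solvable with margin $\mu$, and Theorem 1b) applies.

**b)** At the current state $x\in\mathcal S$, use only the $N$ views $(i,x_i)$, whose links are the pairs in $\mathcal P$. The central inputs solve all their chains with margin $\mu$. Each step of (6) takes one round of the stated messages. By Lemma 2 and (13), applying (7) gives $x^+\in\mathcal S$.

**c)** Take $\mathcal O_i(x)=\{x_i\}$ and a chain with states $\xi_0,\dots,\xi_m$, where $m\le2n+1$. Choose a shortest path $q_0,\dots,q_m$ in the constraint graph. Give each agent at distance $a\in\mathbb N\cup\{\infty\}$ from $q_0$ in that graph the state $\xi_{\min\{a,m\}}$. Constrained pairs then have equal or consecutive chain states, so the resulting $x$ lies in $\mathcal S$. The central inputs of $q_0,\dots,q_m$ solve the chain with margin $\mu$, and Theorem 1b) applies. ∎

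***Proof of Theorem 3.*** **a)** Use the leader and followers of Section V with $N=k+2$. Take the bound $\mu$ on the first edge and $2\mu$ on the other $k$ edges. The central choice $u_j=a_0$ makes all next outputs equal. The leader has no actuation, so (4) shows that this choice has margin $\mu$.

Now take $x_0=(0,\pm1)$ and all other states zero. Agent $k+1$ uses the same input in both cases. Its next output would have to be within $(2k+1)\mu<1$ of both $1$ and $-1$, which is impossible.

**b)** By [19], there are arbitrarily large cubic graphs $H=(V,E)$ with least adjacency eigenvalue at least $-2\sqrt2$ and girth at least $c_0\log|V|$, for an absolute constant $c_0>0$.

We first use the easy direction of the spectral inequality in [18]. For $z\in\{0,\pm1\}^V$,

$$\sum_{vv'\in E}|z_v+z_{v'}|\ \ge\ \frac12\sum_{vv'\in E}(z_v+z_{v'})^2\ \ge\ \frac{3-2\sqrt2}{2}\|z\|_1\ \ge\ \frac{\|z\|_1}{12}.$$

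For real $z$, put $z_v^\tau=\operatorname{sign}(z_v)$ if $|z_v|>\tau$, and $z_v^\tau=0$ otherwise. Then $|z_v+z_{v'}|=\int_0^\infty|z^\tau_v+z^\tau_{v'}|\,d\tau$, so the outer inequality holds for all $z$. Comparing support functions shows that every $a\in[-1,1]^V$ has a representation

$$a_v=\sum_{e\ni v}f_e\quad(v\in V),\qquad |f_e|\le12. \tag{14}$$

Place an agent on each vertex and each edge of $H$, and join each edge agent to its two ends. Then $N=\frac52|V|$. Fix a proper edge coloring $\phi$ with four colors, which exists by Vizing's theorem. Every agent has state $(a,y)\in\mathbb R\times\mathbb R^4$, input bound $12$, and ellipsoid $a^2+\|y\|^2/48^2\le1$ inside a box of state constraints.

A vertex agent with edges $e_1,e_2,e_3$ obeys

$$y^+_{\phi(e_1)}=u_1,\qquad y^+_{\phi(e_2)}=u_2,\qquad y^+_{\phi(e_3)}=a-u_1-u_2.$$

An edge agent $e$ obeys $y^+_{\phi(e)}=u_1$. All other coordinates become zero. The row $d_e$ reads $y_{\phi(e)}$, and the only finite relative bounds are $b^e_v=1/4$ for the ends $v$ of $e$.

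By (14), a central controller can set $y^+_{\phi(e)}=f_e$ at each edge and at both its ends. Since $12\sqrt3<24$, the undisturbed successor lies in $\frac12\mathcal S$. Every disturbance with $\varepsilon_i=1/16$ also lies in $\frac12\mathcal S$. Hence $\mathcal S$ is centrally RSI.

Let $k+1$ be smaller than the girth, and suppose that a safe controller with exact $k$-hop observation exists. For $v\in V$, let $x^{v,\pm}\in\mathcal S$ have $a_q=\pm(-1)^{\operatorname{dist}_H(v,q)}$ at each vertex agent $q$, and all other coordinates zero. Let $f^\pm_{v,e}$ be the next value of $y_{\phi(e)}$ at agent $v$ from this state. The dynamics give $\sum_{e\ni v}f^\pm_{v,e}=\pm1$.

Let $e=vv'$. A vertex seen by $v'$ is within distance $k/2$ of $v'$ in $H$. It cannot be equidistant from $v$ and $v'$, since that would give an odd cycle of length at most $k+1$. So $v'$ has the same observation in $x^{v,+}$ and $x^{v',-}$. Safety from $x^{v,+}$ then yields

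$$f^+_{v,e}-f^-_{v',e}\le\tfrac14+\tfrac14.$$

Summing over the $3|V|$ ordered adjacent pairs gives $2|V|\le\frac32|V|$, a contradiction. ∎

***Proof of Theorem 4.*** **a)** Necessity follows by adding (2) along a shortest path.

Conversely, let $x\in\mathcal S$. By (11), all intervals $[\underline y_p,\overline y_p]$ are nonempty, and $\underline y_p-\overline y_q\le\ell_{pq}$ for all $p,q$. Put

$$\alpha_i=\max_p(\underline y_p-\ell_{ip}),\qquad \alpha_i'=\min_p(\overline y_p+\ell_{ip}).$$

The triangle inequality gives $\underline y_i\le\alpha_i\le\alpha_i'\le\overline y_i$. It also shows that $\alpha$ and $\alpha'$ are $1$-Lipschitz for $\ell$. The right side of (9) equals $\max\{\alpha_i,\min\{0,\alpha_i'\}\}$. It is therefore reachable and $1$-Lipschitz, so $x^+\in\mathcal S$.

If $\ell_{ip}\ge r_p$, then $\underline y_p-\ell_{ip}\le0\le\overline y_p+\ell_{ip}$, and agent $p$ does not affect (9).

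**b)** The constraints on the rows of $C_i$ give $\mathcal S\subseteq\mathcal X$. For $(x_i,x_p)$ in the projection of $\mathcal S$, put $\zeta=\bar L^{-1}\operatorname{col}(x_i,x_p)$ and use the inputs $F\zeta$. Then $x_j^+=Z_j\zeta$, and $\zeta^\top\bar L(\theta)\zeta\le1$ for all $\theta\in[0,1]$. The LMIs (10) give $x_j^+\in\mathcal S_j$, admissibility of the inputs, and $|z\zeta|\le(1-\nu)\ell_{ip}$. Hence

$$|d(x_i^+-x_p^+)|\le|z\zeta|+\nu|d(x_i-x_p)|\le\ell_{ip}.$$

**c)** Let $K$ be the network gain obtained from OP, with zero blocks beyond $k$ hops. Let $G$ be the closed-loop matrix under $u=Kx$, with block rows $G_j$ and blocks $G_{jq}$. For a row $\psi$ with blocks $\psi_q$, put $\|\psi\|_*=(2\sum_q\psi_qL_q\psi_q^\top)^{1/2}$. Since $m_j+1\ge2$, Schur complements in constraints (31), (35) and (34) of [1] give, respectively:

- $2\sum_qG_{jq}L_qG_{jq}^\top\preceq L_j$;
- $\|\psi\|_*\le u^j_{\max}$ for each row $\psi$ of $K$ that belongs to agent $j$;
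- $\|\psi\|_*\le b^j_q-u^q_{\max}\|dB_q\|_1$ for the row $\psi:x\mapsto d(G_jx-A_qx_q)$, whenever $\{j,q\}\in\mathcal P$.

The last two imply $\|d(G_j-G_q)\|_*\le b^j_q$. Adding along a shortest path gives $\|d(G_i-G_p)\|_*\le\ell_{ip}$ for all $i,p$. All these bounds persist when the column blocks outside $\{i,p\}$ are deleted.

Take $F=K^{ip}\bar L$, where $K^{ip}$ is the submatrix of $K$ for agents $i$ and $p$. The bounds are then the Schur complements of (10) with $\nu=0$ and $\theta_j=1/2$. The constraints on the rows of $C_i$ are the same in both programs. ∎

***Proof of Theorem 5.*** The impulse response of each agent is nonnegative, because $\lambda_1,\lambda_2\ge0$. Every safe output therefore lies between $\underline y_i$ and $\overline y_i$. Adding (2) along shortest paths shows that every controlled invariant subset of $\mathcal X$ lies in (12).

For the converse, define

$$(\mathcal Ly)(t)=y(t+2)-(\lambda_1+\lambda_2)y(t+1)+\lambda_1\lambda_2y(t),\qquad t\in\mathbb N.$$

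Call $y$ a *subsolution* if $\mathcal Ly\ge-\bar u$, and a *supersolution* if $\mathcal Ly\le\bar u$. Only the middle coefficient of $\mathcal L$ is negative. Hence finite maxima of subsolutions are subsolutions, and finite-valued infima of supersolutions are supersolutions. Moreover, $\mathcal L1=(1-\lambda_1)(1-\lambda_2)\le0$. So subtracting a nonnegative constant preserves subsolutions, and adding one preserves supersolutions.

Let $x$ lie in (12), and put $f_i=\max_p(\underline y_p-\ell_{ip})$. Then $f_i$ is a subsolution, $\overline y_i$ is a supersolution, and $\underline y_i\le f_i\le\overline y_i$. Let $Y_i$ be the pointwise infimum of all supersolutions above $f_i$. It is a supersolution, and $\underline y_i\le Y_i\le\overline y_i$. In particular, $|Y_i|\le r_i$. Also $(Y_i(0),Y_i(1))=x_i$, because $y_i^-$ and $y_i^+$ agree at $t=0,1$.

The sequence $Y_p+\ell_{ip}$ is a supersolution above $f_i$. Hence $Y_i\le Y_p+\ell_{ip}$, and the relative constraints hold at all times.

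It remains to show that $Y_i$ is a subsolution. Fix $t$. If $Y_i(t+1)=f_i(t+1)$, then $(\mathcal LY_i)(t)\ge(\mathcal Lf_i)(t)\ge-\bar u$. Otherwise $(\mathcal LY_i)(t)=\bar u$. Indeed, lowering $Y_i(t+1)$ increases $\mathcal LY_i$ only at $t$, so a strict inequality would contradict minimality.

Thus the $Y_i$ form a safe trajectory from $x$ with admissible inputs. The static law $u_i=(\mathcal LY_i)(0)$ leads to a state that again has such a trajectory, and hence lies in (12). Finally, if $\ell_{ip}\ge r_i+r_p$, then $\underline y_p-\ell_{ip}\le-r_i\le\underline y_i$. Such an agent $p$ affects neither $f_i$ nor $u_i$. ∎
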